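# MIN/MAX UP/DOWN POLYTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lee, Leung and Margot found all facets of the polytope of on/off schedules with minimum up and down times. We find all facets, still in the on/off variables alone, when maximum up and down times are imposed as well, provided that the two run lengths are not both fixed. The facets correspond one-to-one to explicitly characterized tours through the periods. When each maximum exceeds its minimum, their inequalities form a box-totally dual integral system. The description extends to weakly monotone time-dependent bounds and to limits on start-ups in arbitrary windows, with an exact facet criterion whenever the polytope is full-dimensional. For fixed up and down times, separation takes linear time, although for many such times the number of facets grows exponentially with the horizon.

Keywords: mixed integer programming, facet, separation, box-total dual integrality, run-length constraint, unit commitment

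## Introduction

For background on polyhedra, network matrices and total dual integrality, see (Schrijver, 1986). A machine is planned over $T\ge 2$ periods. A *schedule* is a vector $x\in\{0,1\}^T$, where $x_t=1$ means that the machine is up in period $t$. A *run* is a maximal interval of periods on which $x$ is constant.

Fix positive integers $L\le M$ and $\ell\le m$, where $M$ and $m$ may also be $\infty$. Up runs must have length between $L$ and $M$, and down runs must have length between $\ell$ and $m$. The lower bounds are waived for runs containing period 1 or period $T$. Let $P_T(L,M;\ell,m)$ be the convex hull of these schedules.

The main theorem of (Lee, Leung and Margot, 2004) treats $M=m=\infty$. In that case the facets are given by the *alternating inequalities*. For $t_1<\dots<t_{2r+1}$, these say that
$$x_{t_1}-x_{t_2}+\dots+x_{t_{2r+1}}$$
is at least 0 if $t_{2r+1}-t_1\le L$, and at most 1 if $t_{2r+1}-t_1\le \ell$.

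Most later work adds variables. (Malkin, 2003) and (Rajan and Takriti, 2005) give the convex hull for minimum times using start-up variables. (Pochet and Wolsey, 2006) do the same for minimum and maximum times. The closest work to ours is (Queyranne and Wolsey, 2017), which allows time-dependent bounds and gives a tight network dual formulation in cumulative variables.

Other variations bound the total number of switches (Buchheim and Hügging, 2023), make the horizon cyclic (Kalinowski, Lidén and Waterer, 2018), or allow more states (Rottner, 2023). Formulations without start-up variables remain of interest in unit commitment (Tian, Pan and Li, 2026). We know of no earlier determination of the facets in the variables $x$ alone when both minimum and maximum times are present.

We obtain a complete but redundant system by projecting a formulation of the Queyranne–Wolsey kind, using the standard method of (Balas and Pulleyblank, 1983). Our contribution is to decide exactly which of the projected inequalities are facets. The key step, Lemma 5, shows that for run-length bounds a global acyclicity condition can be tested on pairs. It also lets us prove that the facet inequalities by themselves are box-totally dual integral when $L<M$ and $\ell<m$. This strengthens the theorem of Lee, Leung and Margot even for $M=m=\infty$.

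Our treatment of faces follows the description of the faces of order polytopes by acyclic partitions (Stanley, 1986); see (Galashin, 2024) for periodic posets. The splitting of crossed cycles in Lemma 8 has an analogue for double order polytopes in (Benjes, 2018).

Section 1 gives the inequalities, the facet criterion and the main theorem. Section 2 treats separation. Section 3 constructs exponentially many facets that link arbitrarily distant periods, which cannot happen for fixed minimum times alone.

**Notation and terminology:** For a multigraph $H$, we write $\nu(H)$ for the number of edges, minus the number of nodes, plus the number of components. Loops count as cycles, so $\nu(H)=1$ exactly when $H$ has one cycle. A linear system is *totally dual integral* (TDI) if every integer objective with a finite optimum has an integer optimal dual solution. It is *box-TDI* if it is TDI after adding any rational bounds on the variables.

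## 1 Inequality Description

Number the runs of a schedule consecutively, with odd numbers for up runs, and let $N_t$ be the number of the run containing period $t$. We call $N\in\mathbb Z^T$ a *numbering*. Its schedule is $N \bmod 2$.

A *cell* is a pair $a=(t,n)$ with *period* $t\in[1,T]$ and *level* $n\in\mathbb Z$. It is odd or even according to its level. Put $a+h=(t,n+h)$. The cells $a+2h$, for $h\in\mathbb Z$, are the *translates* of $a$. We say that $N$ *reaches* $(t,n)$ if $N_t\ge n$.

The *rule* $a\to b$ requires, for every $h\in\mathbb Z$, that $N$ reach $b+2h$ whenever it reaches $a+2h$. A *rule system* $\mathcal R$ is a finite set of rules that includes
$$(t,n)\to(t+1,n),\qquad (t+1,n+1)\to(t,n)\qquad (1\le t<T,\ n=0,1).\tag{1}$$
These rules say exactly that $N$ is a numbering. A numbering is *feasible* if it obeys $\mathcal R$. We write $P(\mathcal R)$ for the convex hull of the schedules of feasible numberings.

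For $s<t$, consider the rules
$$(t,n+1)\to(s,n),\tag{2}$$
$$(s,n)\to(t,n+1).\tag{3}$$
Rule (2) says that no run with the parity of $n$ lies strictly between $s$ and $t$. Rule (3) says that no such run contains both $s$ and $t$. These rules express constant bounds on run lengths. They also express time-dependent bounds that are *weakly monotone*, meaning that a later start never makes the earliest or the latest permitted end earlier.

Other rules count events in $(s,t]$. The rule $(t,1+2K)\to(s,1)$ allows at most $K$ start-ups, and its reverse demands at least $K$. The two rules $(t,n+K)\to(s,n)$, for $n=0,1$, allow at most $K$ switches.

Write $a\preceq b$, and say that $a$ *precedes* $b$, if a possibly empty chain of translated rules leads from $a$ to $b$. Write $a\sim b$ if $a\preceq b\preceq a$. From (1) we get three facts:

- any two cells on one level are comparable;
- $a+1\preceq a$, so any two cells in one period are comparable;
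- $(s,n)\preceq(t,n-T)$ for all $s,t,n$.

We call $\mathcal R$ *shallow* if the two levels in each rule differ by at most one, as in (1–3). We call it *strict* if $a\sim b$ implies $a=b$.

For constant bounds the relation $\preceq$ is explicit. Let $(\alpha_n,\beta_n)$ be $(L,M)$ for odd $n$ and $(\ell,m)$ for even $n$. The *standard system* consists of (1), the rules (2) with $s=\max\{1,t-\alpha_n\}$, and the rules (3) with $t=s+\beta_n\le T$, for $n=0,1$. It is shallow, has $O(T)$ rules, and defines $P_T(L,M;\ell,m)$. Put
$$d(n,n')=\begin{cases}\beta_n+\dots+\beta_{n'-1},& n'\ge n,\\ -(\alpha_{n'}+\dots+\alpha_{n-1}),& n'<n.\end{cases}$$

**Proposition 1** *In the standard system, $(s,n)\preceq(t,n')$ if and only if $t-s\ge d(n,n')$. The system is strict if $L<M$ and $\ell<m$.*

**Proof:** Let a step from level $j$ to $j+1$ cost $\beta_j$, and let the reverse step cost $-\alpha_j$. Since $\alpha_j\le\beta_j$, the cheapest walk from $n$ to $n'$ costs $d(n,n')$. So the stated relation is transitive, and it contains every rule.

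Conversely, suppose that $t-s\ge d(n,n')$. From $(s,n)$, climb one level at a time by (3), or descend by (2), using $a+1\preceq a$ in period 1. This arrives on level $n'$ in a period at most $t$, and (1) completes the chain.

Finally, if $L<M$ and $\ell<m$, then $d(n,n')+d(n',n)>0$ for $n\ne n'$, which gives strictness. □

We return to an arbitrary rule system. For $a=(t,n)$, let $x[a]=x_t$ if $n$ is odd, and $x[a]=1-x_t$ if $n$ is even.

A *tour* consists of cells $a_1,\dots,a_k$ in distinct periods, with $k\ge1$, and an integer $r$, such that
$$a_i+1\preceq a_{i+1}\quad(1\le i\le k),\qquad\text{where } a_{k+1}=a_1+2r .$$
We identify a tour with its translates and with its rotation $a_2,\dots,a_{k+1}$. We abbreviate $p_i=a_i+1$ and $q_i=a_{i+1}$. The *tour inequality* is
$$\sum_{i=1}^k x[a_i]\ \ge\ r. \tag{4}$$
Its coefficients lie in $\{0,\pm1\}$. Its *slack* is its left-hand side minus $r$. In the standard system, the alternating inequalities come from the tours $a_i=(t_i,i)$ and $a_i=(t_i,i-1)$.

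A *potential* is a real function $f$ on the cells such that $f(a+2)=f(a)-1$ for every $a$, and $f(a)\le f(b)$ for every rule $a\to b$. Then $f(a)\le f(b)$ whenever $a\preceq b$. The potential *represents* the point $x$ given by $x_t=f(t,1)-f(t,2)$. Equivalently, $x[a]=f(a)-f(a+1)$ for every $a$.

For $N\in\mathbb Z^T$, put $f_N(t,n)=\lfloor (N_t-n)/2\rfloor$. This is the largest $h$ such that $N$ reaches $(t,n+2h)$. Hence $f_N$ is a potential exactly when $N$ is feasible, and it then represents the schedule of $N$. Up to additive constants, $f_N(t,1)$ and $f_N(t,2)$ count the start-ups and shut-downs through period $t$. They are the cumulative variables of (Queyranne and Wolsey, 2017).

**Proposition 2** *Every tour inequality is valid for $P(\mathcal R)$.*

**Proof:** Let the potential $f$ represent $x$. Since $f(a_1)-f(a_{k+1})=r$, we have
$$\sum_{i=1}^k x[a_i]-r=\sum_{i=1}^k\bigl(f(q_i)-f(p_i)\bigr)\ \ge 0.\tag{5}$$
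Apply this to $f_N$ for each feasible $N$. □

To state the facet criterion, write $[p,q]=\{c: p\preceq c\preceq q\}$. The *legs* of a tour are the intervals $[p_i,q_i]$. Its *blocks* are their translates $[p_i+2h,\,q_i+2h]$. Blocks with different labels $(i,h)$ count as different.

For different nonempty intervals $I=[p,q]$ and $J=[p',q']$, draw an arc $I\Rightarrow J$ if $p\preceq q'$. Equivalently, some cell of $I$ precedes some cell of $J$. The intervals *cross* if both $I\Rightarrow J$ and $J\Rightarrow I$.

We also need two multigraphs. Give each period two nodes, one holding its odd cells and one its even cells, and join them by an edge. Merging nodes that hold equivalent cells gives $H(\mathcal R)$. For a tour $\tau$, further merging, for each leg, all nodes that meet the leg gives $H(\tau)$. Both graphs keep all $T$ edges.

A tour $\tau$ is *reduced* if:

- **(A)** the digraph of its blocks has no directed cycle;
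- **(B)** $H(\tau)$ has exactly one cycle.

These conditions have simpler versions that involve only two legs at a time:

- **(A′)** no two blocks cross;
- **(B′)** no period outside the tour has both an odd cell and an even cell in the union of the legs.

**Theorem 3** *Suppose that $P(\mathcal R)$ is full-dimensional.*

*(i) A tour inequality describes a facet if and only if the tour is reduced. Different reduced tours give different facets.*

*(ii) If $\mathcal R$ is shallow, then (A) is equivalent to (A′).*

*(iii) If $\mathcal R$ is strict and (A′) holds, then (B) is equivalent to (B′).*

For the standard system, Proposition 1 turns (A′) and (B′) into arithmetic. Write $a_i=(t_i,n_i)$. Condition (A′) says that the two inequalities
$$t_{j+1}-t_i\ge d(n_i+1,\,n_{j+1}+2h),\qquad t_{i+1}-t_j\ge d(n_j+1+2h,\,n_{i+1})$$
hold together only for $i=j$ and $h=0$. For (B′), leg $i$ contains the cell $(t,n)$ exactly when
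$$t_i+d(n_i+1,n)\ \le\ t\ \le\ t_{i+1}-d(n,n_{i+1}).$$

As an illustration, take $P_T(1,2;2,\infty)$ with $T\ge3$. The tour $(1,0),(2,1),(3,2)$ with $r=1$ gives the alternating inequality $x_1-x_2+x_3\le1$. Its first two legs cross, so this is not a facet. Indeed, it is the sum of the valid inequalities $x_1+x_3\le1$ and $-x_2\le0$.

The proof of Theorem 3 uses two lemmas.

**Lemma 4** *Let $\mathcal R$ be any rule system.*

*(i) $P(\mathcal R)$ is the set of points represented by potentials.*

*(ii) $a\preceq b$ if and only if every feasible numbering that reaches $a$ also reaches $b$.*

*(iii) If $P(\mathcal R)\neq\emptyset$, then $\dim P(\mathcal R)=T-\nu(H(\mathcal R))$.*

**Proof:** *(i):* The potentials form a convex set containing $f_N$ for every feasible $N$. So every point of $P(\mathcal R)$ is represented.

Conversely, let $f$ be a potential. For $\theta\in[0,1)$, the function $g_\theta=\lfloor f+\theta\rfloor$ is an integer potential. In each period it is nonincreasing in the level and drops by one every two levels. Hence $g_\theta=f_N$ for the feasible numbering $N_t=\max\{n:g_\theta(t,n)\ge0\}$. Only finitely many different $g_\theta$ occur, and $f=\int_0^1g_\theta\,d\theta$.

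*(ii):* One direction is immediate. For the other, suppose that $a\not\preceq b$, and let $S=\{c:a\preceq c\}$. In each period, $S$ contains all sufficiently low cells and is closed under lowering the level. It omits all sufficiently high cells, because they precede $b$. So $S$ is the set of cells reached by some $N\in\mathbb Z^T$. This $N$ obeys every rule, reaches $a$, and does not reach $b$.

*(iii):* The potentials form a polyhedron in $\mathbb R^{2T}$ with one inequality per rule. By (ii), the inequality of $a\to b$ is an implicit equation exactly when $a\sim b$. Every rule on a chain between equivalent cells is of this kind. So the direction space of the polyhedron consists of the translation-invariant functions that are constant on $\sim$-classes. These are the functions $g$ on the nodes of $H(\mathcal R)$.

On this space, the map $g\mapsto(g(t,1)-g(t,2))_t$ is given by an oriented incidence matrix of $H(\mathcal R)$. Its rank is $T-\nu(H(\mathcal R))$. □

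If $\mathcal R$ is strict, then $P(\mathcal R)$ is nonempty by (ii), and $H(\mathcal R)$ is a matching. So $P(\mathcal R)$ is full-dimensional.

If $L=M$ and $\ell<m$, the only nontrivial equivalences in the standard system are $(t,n)\sim(t+L,n+1)$ for odd $n$. The polytope is again nonempty, and $H(\mathcal R)$ is a union of disjoint paths. The case $L<M$, $\ell=m$ is symmetric. Thus $P_T(L,M;\ell,m)$ is full-dimensional whenever $L<M$ or $\ell<m$. In the remaining case there are at most $L+\ell$ schedules.

The *pieces* of a tour are its blocks, together with the classes $[c,c]$ that meet no block.

**Lemma 5** *Let $P(\mathcal R)\ne\emptyset$, and let a tour satisfy (A′). Then its pieces partition the cells. If the tour satisfies (A), or if $\mathcal R$ is shallow, then the digraph of the pieces has no directed cycle.*

**Proof:** Blocks are unions of $\sim$-classes, and two blocks with a common cell would cross. So the pieces partition the cells. If $[c,c]$ crossed $[p,q]$, then $c$ would lie in $[p,q]$. Hence no two pieces cross, and every directed cycle has at least three pieces.

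A shortest directed cycle contains only blocks, since $I\Rightarrow[c,c]\Rightarrow K$ implies $I\Rightarrow K$. This settles the case where (A) holds.

Now let $\mathcal R$ be shallow. Each piece $[p,q]$ is finite, because a potential is bounded on it. Its levels form an interval, because each of its cells is joined to $p$ by a chain of rules within the piece. Since cells on one level are comparable and pieces do not cross, we also have:

> (∗) If $I\Rightarrow J$, then on any level, every cell of $I$ precedes every cell of $J$.

Call an arc $I\Rightarrow J$ *short* if $a\preceq b$ for some $a\in I$ and $b\in J$ whose levels differ by at most one. Following a chain of rules replaces any arc by a walk of short arcs. So if there is a directed cycle, there is one made of short arcs. Take a shortest such cycle.

Choose a piece $J$ on this cycle whose lowest level $n$ is as large as possible. Let $I\Rightarrow J\Rightarrow K$ be the adjacent arcs, so that $I\ne K$.

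There are cells $a\in I$ and $b\in J$ with $a\preceq b$, where $b$ is on level $n$ and $a$ is on level $n-1$ or $n$. If $I$ meets level $n$, this follows from (∗). Otherwise the choice of $J$ puts all of $I$ below level $n$, and the cells that make the arc short have the required levels. Likewise there are $b'\in J$ on level $n$ and $c\in K$ on level $n-1$ or $n$, with $b'\preceq c$.

We claim that $a\preceq c$.

- If $a$ is on level $n$, then $a\preceq b'\preceq c$ by (∗).
- If $c$ is on level $n$, then $a\preceq b\preceq c$ by (∗).
- Otherwise $a$ and $c$ are both on level $n-1$, and so are comparable. If $c\preceq a$, then $c\preceq b$, and $K$ crosses $J$. Hence $a\preceq c$.

Thus $I\Rightarrow K$ is a short arc, and omitting $J$ gives a shorter cycle. This is a contradiction. □

**Proof:** (Theorem 3) *(i):* Let $\mathcal R'$ be $\mathcal R$ together with the reversed rules $q_i\to p_i$. By (5), the face $F$ described by the tour inequality is $P(\mathcal R')$.

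Suppose that (A) fails. Then two different blocks, labeled $(i,h)$ and $(j,h')$ with $i\le j$, lie in one equivalence class of $\mathcal R'$. Every potential of $\mathcal R'$ therefore satisfies $f(q_i)-f(q_j)=h-h'$. If $i=j$, this is impossible, so $F$ is empty. If $i<j$, then on $F$ we have
$$\sum_{u=i+1}^{j}x[a_u]=\sum_{u=i+1}^{j}\bigl(f(q_{u-1})-f(q_u)\bigr)=h-h'.$$
This nontrivial equation omits the period of $a_1$, so it is independent of the tour equation. In both cases $F$ is not a facet.

Suppose that (A) holds. Each piece lies within one class of $\mathcal R'$. Each translated rule of $\mathcal R'$ either stays in a piece or follows an arc between pieces. By Lemma 5, the classes of $\mathcal R'$ are therefore exactly the pieces. There is more than one class, so $F\neq\emptyset$ by Lemma 4(ii). Moreover $H(\mathcal R')=H(\tau)$, so $\dim F=T-\nu(H(\tau))$ by Lemma 4(iii). Thus $F$ is a facet exactly when (B) holds.

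Finally, let the tour be reduced. The facet $F$ determines the inequality (4), and hence each $a_i$ up to translation. It also determines the feasible numberings of $\mathcal R'$, and hence the pieces, by Lemma 4(ii). Since blocks are disjoint, $a_{i+1}$ is the only translate of a tour cell in the piece containing $a_i+1$. So $F$ determines the tour.

*(ii):* This follows from Lemma 5.

*(iii):* The blocks are disjoint and the $\sim$-classes are single cells. So $H(\tau)$ has one node for each leg, and all its other nodes have degree one. The edges of the tour's periods form a cycle through all the leg nodes. A second cycle exists exactly when another edge has both ends at leg nodes, that is, when (B′) fails. □

We can now state the main theorem.

**Theorem 6** *Let $\mathcal R$ be a rule system with $P(\mathcal R)\ne\emptyset$.*

*(i) The tour inequalities completely describe $P(\mathcal R)$. If $P(\mathcal R)$ is full-dimensional, its facets correspond one-to-one to the reduced tours.*

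*(ii) If $\mathcal R$ is shallow and strict, the inequalities of the reduced tours form a box-TDI system.*

*In particular, if $L<M$ or $\ell<m$, the facets of $P_T(L,M;\ell,m)$ correspond one-to-one to the tours satisfying (A′) and (B). If $L<M$ and $\ell<m$, these are the tours satisfying (A′) and (B′), and their inequalities form a box-TDI system.*

The proof views slacks as lengths of cycles. For $x\in\mathbb R^T$, put
$$\xi(t,2j)=-j,\qquad \xi(t,2j-1)=x_t-j .$$
Then $\xi(a)-\xi(a+1)=x[a]$ and $\xi(a+2)=\xi(a)-1$.

Let $G$ be the following digraph on the periods. Each pair $a\preceq b$, taken up to simultaneous translation, is an arc from the period of $a$ to the period of $b$. Its *length* is $\xi(b)-\xi(a)$, an affine function of $x$. Let $G_0$ be the finite subgraph formed by the rules.

A simple directed cycle *turns* at a period if it enters and leaves that period at cells of different parity. The arcs $(p_i,q_i)$ of a tour form a simple cycle that turns at each of its periods, and its length is the slack of the tour.

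**Lemma 7** *Let $P(\mathcal R)\ne\emptyset$. If a simple directed cycle of $G$ turns somewhere, its length is the slack of a tour. Otherwise its length is a nonnegative integer constant.*

**Proof:** Let the arcs be $(b_j,c_j)$ for $j=1,\dots,u$. Translate them in turn so that $b_{j+1}\in\{c_j,c_j+1\}$ for every $j$, where $b_{u+1}$ is a suitable translate $b_1+2r$ of $b_1$. The length of the cycle is
$$\sum_{j=1}^u\bigl(\xi(c_j)-\xi(b_{j+1})\bigr)-r\ =\sum_{j:\ b_{j+1}=c_j+1}x[c_j]\ -\ r .$$
If the last sum is nonempty, its cells form a tour with this $r$, by transitivity. Otherwise $b_1\preceq b_1+2r$, and evaluating any potential gives $r\le0$. □

**Lemma 8** *Let $\mathcal R$ be shallow and strict. The slack of every tour is a nonnegative integer combination of slacks of reduced tours and the constant 1.*

**Proof:** By Theorem 3, a tour that is not reduced violates (A′) or (B′). We modify its cycle in $G$ and apply Lemma 7.

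(a) Suppose that blocks $(i,h)$ and $(i,h')$ cross. Then $p_i\preceq q_i+2$. Replacing the arc $(p_i,q_i)$ by $(p_i,q_i+2)$ shows that the slack is 1 plus the slack of another tour.

(b) Suppose that blocks $(i,h)$ and $(j,h')$ cross, with $i\ne j$. Replace the arcs $(p_i,q_i)$ and $(p_j,q_j)$ by
$$(p_i+2h,\ q_j+2h')\quad\text{and}\quad(p_j+2h',\ q_i+2h).$$
This preserves the total length and produces two simple cycles, each turning at all its periods. So the slack is the sum of two tour slacks.

(c) Suppose that the legs contain cells $c,c'$ of different parity in a period $t$ outside the tour. Subdivide the corresponding arcs at $c$ and $c'$. This is possible even if both cells lie in one leg, because they are comparable. The resulting closed walk has the same length and visits $t$ twice. It splits into two simple cycles, possibly including a loop, and both turn at $t$. Again the slack is the sum of two tour slacks.

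Fix an interior point $x^*$ of $P(\mathcal R)$. Every tour slack is positive at $x^*$. So in each case the new tours have smaller slack at $x^*$ than the original tour. These values lie in finitely many cosets of $\mathbb Z$, and induction on them proves the lemma. □

**Proof:** (Main Theorem) *(i):* The potentials representing $x$ are the functions $f(t,n)=\xi(t,n)+\pi_t$ such that
$$\pi_s-\pi_t\le\xi(b)-\xi(a)$$
for each rule $a\to b$ from period $s$ to period $t$. This system of difference constraints has a solution exactly when $G_0$ has no simple directed cycle of negative length.

If $x$ satisfies all tour inequalities, Lemma 7 excludes such a cycle. Then $x\in P(\mathcal R)$ by Lemma 4(i). Proposition 2 gives the reverse inclusion, and Theorem 3 gives the statement about facets.

*(ii):* Take $w\in\mathbb Z^T$ and rational bounds $\underline x\le x\le\overline x$, omitting any that are infinite. Suppose that the minimum $z$ of $\sum_t w_tx_t$ over the points of $P(\mathcal R)$ within these bounds exists.

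By Lemma 4(i), this is a linear program in the $2T$ values $f(t,1),f(t,2)$. Its objective is integer, and every nontrivial constraint bounds a difference of two variables. Its matrix is therefore totally unimodular, and it has an integer optimal dual solution. Thus there are nonnegative integers $y_{ab},u_t,v_t$ such that
$$\sum_t w_tx_t-z=\sum_{a\to b}y_{ab}\bigl(f(b)-f(a)\bigr)+\sum_tu_t(x_t-\underline x_t)+\sum_tv_t(\overline x_t-x_t)\tag{6}$$
holds identically in $x$ and $\pi$, where $f(t,n)=\xi(t,n)+\pi_t$.

The $\pi_t$ must cancel in (6), so $y$ is a nonnegative integer circulation in $G_0$. It decomposes into simple cycles. By Lemmas 7 and 8, the first sum on the right is a nonnegative integer combination of slacks of reduced tours, plus a nonnegative constant. Evaluating (6) at an optimal $x$ shows that this constant is zero. The resulting multipliers are an integer optimal dual solution for the reduced tour inequalities and the bounds.

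The statements about $P_T(L,M;\ell,m)$ follow from Proposition 1, Theorem 3 and the remarks after Lemma 4. □

## 2 Separation

The proof of Theorem 6 reduces separation to finding a negative cycle in $G_0$.

**Proposition 9** *Let $P(\mathcal R)\neq\emptyset$, and let $\mathcal R$ have $\rho$ rules, each joining periods at most $W$ apart. Given $\tilde x\in\mathbb R^T$, we can certify that $\tilde x\in P(\mathcal R)$, or find a violated tour inequality, with $O(\min\{T\rho,\ \rho+TW^2\})$ arithmetic operations.*

**Proof:** Evaluate the lengths in $G_0$ at $\tilde x$. The proof of Lemma 7 converts a negative simple cycle into a violated tour inequality in $O(T)$ operations. The Bellman–Ford algorithm gives the first bound.

For the second bound, keep only the shortest arc for each ordered pair of periods, loops included. Then do the following for $v=1,\dots,T$.

1. If $v$ has a negative loop, stop and return the cycle that it represents.
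2. For all arcs $(s,v)$ and $(v,t)$ with $s,t>v$, store their concatenation as the arc $(s,t)$, provided that there is no such arc yet or the concatenation is strictly shorter.
3. Delete $v$.

As in the Floyd–Warshall algorithm, the deleted nodes contain no negative cycle, and each stored arc represents a shortest walk whose inner nodes have been deleted. So a negative cycle is detected no later than at its largest node.

The stored walks repeat no inner node. If a concatenation at $v$ did, removing the repeated part would give a walk that avoids $v$ and is no longer. The concatenation would then not have been stored.

Step 2 involves only nodes in $(v,v+W]$ and creates no arc spanning more than $W$ periods. It therefore takes $O(W^2)$ operations. □

For $P_T(L,M;\ell,m)$, take $W$ to be the largest finite number among $L,M,\ell,m$. Separation then takes $O(T\min\{T,W^2\})$ operations, which is linear in $T$ for fixed bounds. The inequality found need not be a facet or be maximally violated.

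## 3 Long facets

For fixed $L$ and $\ell$, the polytope $P_T(L,\infty;\ell,\infty)$ has $O(T)$ facets, each confined to a window of bounded length. We use Theorem 3 to show that one finite maximum can destroy both properties. Throughout this section, assume that
$$L+5\le M<\infty,\qquad \ell+5\le m\le\infty.\tag{7}$$

A *route* is a closed walk on $[1,T]$ that visits no period twice and is made of three kinds of moves:

- a *forward jump* from $t$ to $t+M$;
- a *backward jump* from $t$ to $t-\ell$;
- a *slide* from $t$ through a marked period $t'$ to $t''$, where $t'-t$ and $t''-t'$ lie in $\{1,2\}$.

A jump visits only its two ends, while a slide visits every period from $t$ to $t''$. Let $S^+$ be the set of periods where moves begin, $S^-$ the set of marked periods, and $\kappa$ the number of backward jumps.

**Proposition 10** *Under (7), every route gives a facet of $P_T(L,M;\ell,m)$, described by*
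$$\sum_{t\in S^+}x_t-\sum_{t\in S^-}x_t\le \kappa.\tag{8}$$

**Proof:** Follow the route, placing even cells in $S^+$ and odd cells in $S^-$. Choose their levels so that the jumps give translates of the *steep* legs
$$[(t,1),(t+M,2)],\qquad[(t,1),(t-\ell,0)],$$
and each slide gives translates of the two *flat* legs
$$[(t,1),(t',1)],\qquad[(t',2),(t'',2)].$$
A backward jump leaves the level of the tour cell unchanged, and every other move raises it by two. So we have a tour with $r=|S^+|-\kappa$, and its inequality is (8). It remains to check (A′) and (B′).

For $a=(s,n)$ and $b=(t,n')$, put $e(a,b)=t-s-d(n,n')$. Thus $a\preceq b$ exactly when $e(a,b)\ge0$. A leg $[p,q]$ has $e(p,q)=0$ if it is steep, and $e(p,q)\le2$ if it is flat.

In the walks of Proposition 1, passing between two adjacent levels once in each direction costs at least 5, by (7). So a cell $c$ on a level other than those of $p$ and $q$ satisfies
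$$e(p,c)+e(c,q)\le e(p,q)-5<0 .$$
It follows that a steep leg consists of its two ends. A flat leg consists of the cells on its own level between its ends. Since the route visits no period twice, the blocks are pairwise disjoint and (B′) holds.

Suppose that blocks $[p,q]$ and $[p',q']$ cross. First assume that they have no common level. Compare the direct walks on the levels from $p$ to $q'$ and from $p'$ to $q$ with those from $p$ to $q$ and from $p'$ to $q'$. Both pairs have the same net flow across each gap between levels. The second pair uses each gap at most once, while the first passes a gap separating the blocks in both directions. Hence
$$e(p,q')+e(p',q)\le e(p,q)+e(p',q')-5<0,$$
which is a contradiction.

So the blocks have a common level. If both are flat, crossing means that they overlap. Otherwise let $[p,q]$ be steep, so that $e(p,q)=0$.

- If the common level is odd, it is the level of $p$ and $p'$. Then $p'\preceq q$ gives $p'\preceq p$, and so $p\in[p',q']$.
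- If the common level is even, it is the level of $q$ and $q'$. Then $p\preceq q'$ gives $q\preceq q'$, and so $q\in[p',q']$.

Each case contradicts the disjointness of the blocks. So (A′) holds, and Theorem 3 applies. □

For example, take $P_{13}(3,8;6,\infty)$. Slide from 1 to 3, jump to 11, slide to 13, and jump back to 7 and then to 1. This gives the facet
$$x_1-x_2+x_3+x_7+x_{11}-x_{12}+x_{13}\le2 .$$

**Corollary 11** *Assume (7), $\ell\ge6$, and $M\not\equiv0,1\pmod \ell$. If $k\ge1$ and $T>k(3M+\ell)+\ell$, then $P_T(L,M;\ell,m)$ has at least $2^k$ facets that each involve two periods more than $kM$ apart.*

**Proof:** Let $c\in[1,\ell-2]$ be the residue of $-M$ modulo $\ell$. Put $j=\lceil 3/c\rceil$ and $g=jc$. Then $j\le3$ and $3\le g\le\ell-2$.

Measure positions from period 1, which has position 0. Move by slides to position $\ell-1$. Then make $k$ rounds, each consisting of $j$ forward jumps followed by slides of total length $g$. In a round, the jumps lower the residue from $\ell-1$ to $\ell-1-g\ge1$, and the slides restore it. In the last round, use total length $g+1$ instead, so as to end at a multiple of $\ell$. Return to 0 by backward jumps.

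The forward part meets multiples of $\ell$ only at its two ends, so this is a route. Its largest position is $k(jM+g)+\ell$, which is greater than $kM$ and less than $T$.

Any stretch of length at least 3 can be covered by slides in at least two ways that give different sets $S^+\cup S^-$. These choices are independent in the $k$ rounds. Proposition 10 therefore gives at least $2^k$ different facets. □
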